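# Prediction from noisy functional covariates under stationarity alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hörmann and Jammoul predict a scalar response from noisy, discretely sampled curves by regressing on estimated factor scores. Their error bound requires an exact factor model and weak serial dependence, and it contains large powers of the number of factors and of inverse eigenvalues. We first prove a sharper bound for their predictor, valid for every stationary sequence of factors with finite variance. We then drop the factor model and construct a predictor, free of tuning parameters, which extracts factors sequentially. For every eigenvalue profile it attains the minimax rate over stationary sequences of curves, up to an absolute constant. This rate is determined by a log-determinant of the covariance operator.

## 1 Introduction

Let $(X_t)$ be a stationary sequence of random curves on $[0,1]$. Each curve is recorded with error at the same points $s_1<\dots<s_p$, so that the available covariates are
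$$Z_t=\mathcal X_t+U_t,\qquad \mathcal X_t=(X_t(s_1),\dots,X_t(s_p))'. \tag{1}$$
The responses satisfy
$$Y_t=\widetilde Y_t+\varepsilon_t,\qquad \widetilde Y_t=\int_0^1\beta(s)X_t(s)\,ds, \tag{2}$$
with $\beta\in L^2[0,1]$. All variables are centred. The task is to predict $\widetilde Y_{T+1}$ from $Z_1,\dots,Z_{T+1}$ and $Y_1,\dots,Y_T$.

Hörmann and Jammoul (2021), henceforth HJ, regress the responses on $L$ estimated factor scores. Their main result, Theorem 3, assumes exactly $L$ factors, $L^4$-$m$-approximable curves and Gaussian noise. It bounds the prediction error by $O_P(R_T)$, where
$$R_T=\Big(\frac{p}{\hat\gamma_L}\Big)^4\frac{L^{11/2}}{\lambda_L^3}\Big(\frac1{\sqrt T}+\frac1{\sqrt p}\Big). \tag{3}$$
Here $\lambda_1\ge\lambda_2\ge\dots$ are the eigenvalues of the covariance operator $\Gamma$ of $X_t$, and $\hat\gamma_L$ is the $L$-th largest eigenvalue of $(T+1)^{-1}\sum_{t\le T+1}Z_tZ_t'$.

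Sharper results are available for independent data. Cai and Yuan (2012) give minimax rates for fully observed curves. Discretely observed noisy curves are treated by Yan and Yao (2026) and Sphabmixay (2026) under regularity conditions on the slope. For independent sub-Gaussian factor models, Bing et al. (2021) bound the squared error of principal component regression by $(L+\log T)/T$ plus a term due to the noise.

For time series, Brownlees et al. (2026) obtain an estimation error of order $L\log T/T$. They assume geometric $\beta$-mixing, and also that the conditional second moments of the next covariate do not depend on the past. Agarwal et al. (2023) allow adaptively collected covariates, but within a low rank model.

In this paper we assume only that the curves are stationary with finite second moments. They need not be mixing or even ergodic. In particular, $\Gamma$ need not be estimable, and the curve at time $T+1$ may depend arbitrarily on the sample.

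We begin with the predictor of HJ and prove a finite-sample bound under stationarity. Under their assumptions, whenever (3) tends to zero, our bound becomes
$$O_P\big(\sqrt{L/T}+\hat\gamma_L^{-1/2}\big).$$
Our main result then removes the factor model. Put
$$D(\rho)=\sum_{j\ge1}\log(1+\lambda_j/\rho),\qquad\text{and let $\rho_T$ solve } D(\rho_T)=T\rho_T, \tag{4}$$
with $\rho_T=0$ if $\Gamma=0$. We show that the minimax mean absolute error over stationary sequences has exact order
$$\sqrt{\rho_T+1/p+\omega},$$
where $\omega$ is the discretisation error of the curves. A single predictor attains this order for all eigenvalue profiles. The function $D$ is a population version of the information gain of Srinivas et al. (2010).

The construction builds on three known ideas: the threshold rule for online principal components of Karnin and Liberty (2015), the forecaster of Vovk (2001) and Azoury and Warmuth (2001), and averaging over window lengths. Han et al. (2023, 2024) used the last of these to predict Markov and hidden Markov processes without mixing conditions. Their work is the closest to ours in method, and the idle phase in our lower bound plays the role of their lazy state.

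Section 2 describes how the factors are extracted, and Section 3 defines the new predictor. The results are stated in Section 4, and Section 5 concludes. All proofs are in the appendices.

## 2 Extracting factors as the curves arrive

Throughout, $T\ge3$ and $n=T+1$. Put
$$x_t=\mathcal X_t/\sqrt p,\qquad u_t=U_t/\sqrt p,\qquad z_t=x_t+u_t.$$
Let $\mathbf X,\mathbf U,\mathbf Z$ be the $n\times p$ matrices with these vectors as rows. For a matrix $M$, we write $\|M\|$ for the operator norm, $\|M\|_F$ for the Frobenius norm and $\sigma_j(M)$ for the $j$-th largest singular value.

Let $P$ be the orthogonal projection onto the $L$ leading left singular vectors of $\mathbf Z$. The predictor of HJ is
$$\widehat Y_n=\sum_{t\le T}P_{nt}Y_t. \tag{5}$$
Every score in (5) depends on the whole sample. To handle curves of infinite rank we use scores which depend only on the present and the past.

Fix a threshold $a>0$. For $r\in[0,n]$ put
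$$S(r)=\int_0^r z_{\lceil q\rceil}z_{\lceil q\rceil}'\,dq.$$
Suppose that orthonormal loadings $v_1,\dots,v_{i-1}$ have been found, and let $Q_{i-1}$ project onto their span, with $Q_0=0$. Let $r_i$ be the smallest $r\in[0,n]$ for which
$$(I-Q_{i-1})S(r)(I-Q_{i-1})$$
has norm $a$. Let $v_i$ be a unit eigenvector of this matrix at $r=r_i$ for the eigenvalue $a$, selected by a fixed measurable rule. The construction stops when there is no such $r$.

This yields $\ell\le p$ loadings. Since a further projection cannot increase the norm, $r_1\le\dots\le r_\ell$. The scores and the fitted signals are
$$\hat f_{ti}=\min\{1,(t-r_i)_+\}\,v_i'z_t,\qquad \hat x_t=\sum_{i\le\ell}\hat f_{ti}v_i. \tag{6}$$
Only loadings with $r_i<t$ contribute, so $\hat x_t$ is a function of $z_1,\dots,z_t$.

## 3 Regressing on the sequential scores

Given regressors $\phi_t$, responses $y_t$ and a penalty $a>0$, the Vovk–Azoury–Warmuth forecast is
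$$\hat y_t=\phi_t'G_t^{-1}\sum_{i<t}\phi_iy_i,\qquad G_t=aI+\sum_{i\le t}\phi_i\phi_i'. \tag{7}$$
As in (5), the current regressor enters the design and the current response is set to zero.

A *sequential rule* is a family of forecasts $\psi_t(z_1,\dots,z_t;Y_1,\dots,Y_{t-1})$, $t\le n$. Its *window average* is
$$\frac1n\sum_{t=1}^n\psi_t(z_{n-t+1},\dots,z_n;Y_{n-t+1},\dots,Y_{n-1}). \tag{8}$$
Thus the rule is restarted at every past date, and the resulting forecasts for time $n$ are averaged.

**Core algorithm.**

1. Put $J=\lceil\log_2n\rceil$ and $a_j=2^j\log n$ for $1\le j\le J$.
2. For each $j$, compute (6) with threshold $a_j$. Apply (7) to $(\hat x_t,Y_t)$ with penalty $a_j$, and call the forecasts $\hat y_t^{(j)}$.
3. Put $w_t=(1+\|z_t\|^2)^{-1/2}$ and $\phi_t^*=w_t(\hat y_t^{(j)}/\sqrt{a_j})_{j\le J}$.
4. Apply (7) to $(\phi_t^*,w_tY_t)$ with penalty $1$. Divide the forecast by $w_t$ and call the result $y_t^*$.
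5. Let $Y_n^*$ be the window average of the rule $(y_t^*)$.

**Remark 1.** A simpler predictor uses Step 2 alone, with threshold and penalty $a=n\rho$. We denote its window average by $\overline Y_n(\rho)$. Steps 3 and 4 remove the need to choose $\rho$. Two-level ensembles of this kind also appear in Rokhlin and Karapetyants (2026). Our scaling by $\sqrt{a_j}$ keeps the cost of adaptation within a constant factor, and the weights $w_t$ make higher moments unnecessary.

**Remark 2.** If (7) were applied directly to $z_t$, the usual bound would involve the log-determinant of the noisy data. The extraction (6) allows us to use the log-determinant of the signal instead.

## 4 Bounds for the prediction error

### 4.1 Assumptions

**Assumption 1.** The sequence $(X_t,\mathcal X_t,U_t,\varepsilon_t)$ is strictly stationary, and $E\|X_1\|_{L^2}^2+E\|\mathcal X_1\|^2<\infty$. Let $\mathcal F_t$ be generated by the curves and the noise up to time $t$ and by $\varepsilon_1,\dots,\varepsilon_{t-1}$. Then $E(\varepsilon_t|\mathcal F_t)=0$ and $E(\varepsilon_t^2|\mathcal F_t)\le\sigma_\varepsilon^2$.

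**Assumption 2.** The number $\delta>0$ satisfies $E\|\mathbf U\|^2\le n\delta$ and $\Pr(\|\mathbf U\|^2>n\delta)\le1/n$.

Past responses may thus influence future curves, and the noise may depend on the signal. The next assumption is the factor setting in which HJ work. We use it only for their predictor (5).

**Assumption 3.** We have $\mathcal X_t=Bf_t$ and $\widetilde Y_t=b'f_t$, where $f_t$ contains the first $L$ standardised principal component scores of $X_t$. The $U_t$ are iid Gaussian with $\|\mathrm{Var}(U_t)\|\le C_U$, where $C_U>0$. The $\varepsilon_t$ are iid, and the sequences $(X_t)$, $(U_t)$, $(\varepsilon_t)$ are independent.

Gaussian noise of this kind satisfies Assumption 2 with
$$\delta=5C_U(1/n+1/p). \tag{9}$$
Indeed, an $n\times p$ standard Gaussian matrix $W$ has $E\|W\|\le\sqrt n+\sqrt p$ and $\Pr(\|W\|>\sqrt n+\sqrt p+x)\le e^{-x^2/2}$ (Davidson and Szarek, 2001). Also $\mathrm{Var}\|W\|\le1$ by the Gaussian Poincaré inequality. Now take $x=\sqrt n$ and use $(2\sqrt n+\sqrt p)^2\le5(n+p)$.

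We write
$$\tau^2=E\widetilde Y_1^2,\qquad \Sigma=Ex_1x_1',\qquad D_p(\rho)=\log\det(I+\Sigma/\rho).$$
Let $X_t^{(p)}$ be the step function equal to $X_t(s_i)$ on $A_i=((i-1)/p,i/p]$. The discretisation error is $\omega=E\|X_1-X_1^{(p)}\|_{L^2}^2$.

### 4.2 Convergence rates

We start with the exact factor model. Put $F=(f_1,\dots,f_n)'$ and $\kappa^2=p\,b'(B'B)^+b$. If $\varphi_k$ are the eigenfunctions of $\Gamma$ and the matrix $(p^{-1}\sum_i\varphi_k(s_i)\varphi_l(s_i))_{k,l\le L}$ is at least $cI$, then $\kappa^2\le\|\beta\|^2/c$, whatever the eigenvalues are.

**Theorem 1.** *Let Assumptions 1 and 3 hold, with $L\le n/2$ and $\delta$ as in (9). Let $\rho\ge4\delta$ and $d=L+D_p(\rho)$. For an absolute constant $C$,*
$$E\Big[|\widehat Y_n-\widetilde Y_n|\,1\{\hat\gamma_L\ge p\rho\}\Big]\le C\Big\{(\sigma_\varepsilon+\tau)\sqrt{\frac dn}+\kappa\sqrt{\frac{C_U}p}+\kappa\delta\sqrt{\frac d\rho}\Big\}.$$
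*If the event is intersected with $\{F'F\ge nI/2\}$, the bound holds with $d=L$.*

We always have $d\le L+L\log(1+\operatorname{tr}\Sigma/(L\rho))$. For an example, suppose that $\lambda_j\asymp j^{-2}$, $p/\hat\gamma_L=O_P(L^2)$, and the remaining constants, including $\kappa$, are bounded. The polynomial-decay bound of HJ (their Corollary 4) gives consistency for $L=o(\min(T,p)^{1/39})$. Theorem 1 gives it for $L=o(\min(T,p)^{1/2})$, without weak dependence.

**Corollary 2.** *Let Assumptions 1 and 3 hold, with $C_U$ fixed and with $\sigma_\varepsilon,\tau,\lambda_1,\operatorname{tr}\Sigma$ bounded. Suppose that*
$$\|F'F/n-I\|_F=O_P\big(L/(\lambda_L\sqrt T)\big). \tag{10}$$
*If $R_T\to0$ in probability, then*
$$|\widehat Y_n-\widetilde Y_n|=O_P\Big(\sqrt{\frac LT}+\frac\kappa{\sqrt p}\Big),\qquad \frac\kappa{\sqrt p}=O_P(\hat\gamma_L^{-1/2}).$$

The boundedness conditions hold in the setting of HJ, and (10) is their Lemma 3. The corollary therefore improves their main theorem whenever that theorem yields consistency.

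From now on the curves may have infinite rank, and no eigenvalue is bounded from below.

**Theorem 3.** *Let Assumptions 1 and 2 hold. For all $\rho\ge6\delta$ and $\theta\in\mathbb R^p$,*
$$E|\overline Y_n(\rho)-\widetilde Y_n|\le\Big\{3E(\widetilde Y_1-\theta'x_1)^2+5\rho\|\theta\|^2\Big\}^{1/2}+(\sigma_\varepsilon+\tau)\sqrt{\frac{10D_p(\rho)+1}{n}}.$$

The core algorithm achieves the best such trade-off without knowledge of $\rho$, $\delta$ or $\sigma_\varepsilon$.

**Theorem 4.** *Let Assumptions 1 and 2 hold, and let $\sigma_\varepsilon$, $\tau$ and $E\|z_1\|^2$ be at most $K$. For all $\rho>0$ and $\|\theta\|\le K$,*
$$E|Y_n^*-\widetilde Y_n|\le C_K\Big\{E(\widetilde Y_1-\theta'x_1)^2+\rho+\delta+\frac{D_p(\rho)+\log n}{n}\Big\}^{1/2}, \tag{11}$$
*where $C_K$ depends only on $K$. In particular, if $\|\beta\|\le K$, then*
$$E|Y_n^*-\widetilde Y_n|\le C_K\Big\{\rho_T+\omega+\delta+\frac{\log n}n\Big\}^{1/2}. \tag{12}$$

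For instance, let $s_i=i/p$ and $E|X_t(s)-X_t(s')|^2\le C|s-s'|$, which allows paths as rough as Brownian motion. Approximation by step functions gives $\omega\le C/p$ and $\sum_{j>k}\lambda_j\le C/k$. Hence $\rho_T=O(T^{-2/3})$ by Lemma 3(b) below. With noise level (9), the error is $O(T^{-1/3}+p^{-1/2})$ for every such stationary sequence and every square integrable slope.

Our last theorem shows that (12) is optimal. Let $\mu_1\ge\mu_2\ge\dots\ge0$ have sum $1$, and define $D_\mu$ and $\rho_T(\mu)$ by (4) with $\mu_j$ in place of $\lambda_j$. Let $s_i=i/p$ and $\bar\omega\in[0,1]$. The class $\mathcal P(\mu,\bar\omega)$ consists of all models (1)–(2) with strictly stationary curves such that
$$\|\beta\|\le1,\qquad\omega\le\bar\omega,\qquad\sum_{j>k}\lambda_j\le\sum_{j>k}\mu_j\quad\text{for all }k\ge0, \tag{13}$$
and in which the $U_{ti}$ and $\varepsilon_t$ are iid standard normal and independent of the curves.

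**Theorem 5.** *Put $\eta^2=\rho_T(\mu)+1/p+\bar\omega$. There is an absolute constant $C$ such that, for all $\mu$, $\bar\omega$, $p\ge1$ and $T\ge3$,*
$$\sup_{\mathcal P(\mu,\bar\omega)}E|Y_n^*-\widetilde Y_n|\le C\eta.$$
*Conversely, every predictor $\check Y_n$ satisfies*
$$\sup_{\mathcal P(\mu,\bar\omega)}\Pr\big(|\check Y_n-\widetilde Y_n|\ge\eta/5\big)\ge\frac1{100}.$$

Solving (4) gives the following examples.

| Eigenvalue profile | Order of $\rho_T(\mu)$ |
|---|---|
| $\mu_j\asymp j^{-\nu}$, $\nu>1$ | $T^{-\nu/(\nu+1)}$ |
| $\mu_j=2^{-j}$ | $(\log T)^2/T$ |
| $\mu_1=\dots=\mu_L=1/L$, $L^2\le T/3$ | $(L/T)\log(T/L^2)$ |

The first is the classical squared rate for independent, fully observed curves (cf. Cai and Yuan, 2012). For polynomial decay, arbitrary serial dependence therefore does not change the rate. The last shows that the order $L/T$ in Corollary 2 cannot hold uniformly under stationarity alone.

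**Remark 3.** We use absolute error because second moments give no uniform rate for squared error. To see this, take iid constant curves equal to $\pm T$ with probability $T^{-2}/2$ each and to $0$ otherwise, and let $\beta=\pm1$. With probability tending to one, the first $T$ observations carry no information about $\beta$.

## 5 Conclusion

Prediction from noisy, discretely sampled curves requires neither weak dependence nor a finite number of factors. For the predictor of HJ we have replaced the bound (3) by one of order $\sqrt{L/T}+\kappa/\sqrt p$. For general stationary curves, sequential factor extraction attains the minimax rate for every eigenvalue profile. The optimality statement concerns slopes in an $L^2$ ball. We have not studied faster rates for smoother slopes, or the numerical performance of the method.

## Appendix A. Preparations

### A.1 Splitting the prediction error

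Write $\widetilde Y=(\widetilde Y_1,\dots,\widetilde Y_n)'$, and let $e_n$ be the last unit vector in $\mathbb R^n$. For the predictor (5),
$$\widehat Y_n-\widetilde Y_n=\sum_{t<n}P_{nt}\varepsilon_t-P_{nn}\widetilde Y_n-e_n'(I-P)\widetilde Y. \tag{14}$$

For a sequential rule, the $t$-th forecast in (8) minus $\widetilde Y_n$ has the same law as $\psi_t-\widetilde Y_t$, by stationarity. Hence the window average $\bar\psi$ satisfies
$$E|\bar\psi-\widetilde Y_n|\le\frac1n\sum_{t=1}^nE|\psi_t-\widetilde Y_t|. \tag{15}$$

We also use the following consequence of the concavity of $\log\det$:
$$E\log\det\big(I+\mathbf X'\mathbf X/(n\rho)\big)\le D_p(\rho). \tag{16}$$

### A.2 Technical lemmas

The first lemma rests on a known identity for ridge regression (Azoury and Warmuth, 2001; Zhdanov and Kalnishkan, 2013). Sums over $t$ run from $1$ to $n$.

**Lemma 1.** *In (7), put $h_t=\phi_t'G_t^{-1}\phi_t$. Then $0\le h_t<1$, and the following hold.*

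*(a) $\sum h_t\le\log\det(I+a^{-1}\sum\phi_t\phi_t')$.*

*(b) $\sum\hat y_t^2\le4\sum y_t^2$.*

*(c) Let $\phi_t,y_t$ be square integrable, and let $\phi_1,\dots,\phi_t,y_1,\dots,y_{t-1}$ be $\mathcal F_t$-measurable. Suppose that $E(y_t|\mathcal F_t)=\tilde y_t$ and $\mathrm{Var}(y_t|\mathcal F_t)\le\sigma_\varepsilon^2$. Put $\Delta_t=\hat y_t-(1-h_t)\tilde y_t$. Then, for every $\theta$,*
$$\sum E\Delta_t^2\le\sum E(\tilde y_t-\theta'\phi_t)^2+a\|\theta\|^2+\sigma_\varepsilon^2\sum Eh_t.$$

*Proof.* The rank-one update formulas give
$$1-h_t=\frac1{1+\phi_t'G_{t-1}^{-1}\phi_t}=\frac{\det G_{t-1}}{\det G_t}.$$
Summing $h_t\le-\log(1-h_t)$ proves (a).

Let $\theta_t$ minimise $a\|\theta\|^2+\sum_{i\le t}(y_i-\theta'\phi_i)^2$, with minimum $M_t$. Put $y_t^\circ=\theta_{t-1}'\phi_t$. Since $G_t^{-1}\phi_t=(1-h_t)G_{t-1}^{-1}\phi_t$, we have $\hat y_t=(1-h_t)y_t^\circ$. The objective at time $t$ equals
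$$M_{t-1}+(\theta-\theta_{t-1})'G_{t-1}(\theta-\theta_{t-1})+(y_t-\theta'\phi_t)^2.$$
Its minimum is $M_{t-1}+(1-h_t)(y_t-y_t^\circ)^2$. Consequently, for every $\theta$,
$$\sum(1-h_t)(y_t-y_t^\circ)^2=M_n\le a\|\theta\|^2+\sum(y_t-\theta'\phi_t)^2. \tag{17}$$
Taking $\theta=0$ and using $|\hat y_t|\le(1-h_t)|y_t-y_t^\circ|+|y_t|$ proves (b).

For (c), take expectations in (17), conditioning the $t$-th terms on $\mathcal F_t$. The conditional variance has weight $1-h_t$ on the left and weight $1$ on the right. Thus $\sum E[(1-h_t)(\tilde y_t-y_t^\circ)^2]$ is at most the right side of (c). Finally, $\Delta_t=(1-h_t)(y_t^\circ-\tilde y_t)$. ∎

The next lemma is a continuous-time variant of the analysis of Karnin and Liberty (2015), adapted to noisy input. Let $\hat{\mathbf X}$ have rows $\hat x_t'$.

**Lemma 2.** *The construction (6) satisfies $\|\mathbf Z-\hat{\mathbf X}\|^2\le a$. If $\|\mathbf U\|^2\le a/6$, then also*
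$$\log\det(I+\hat{\mathbf X}'\hat{\mathbf X}/a)\le10\log\det(I+\mathbf X'\mathbf X/a).$$

*Proof.* By construction,
$$v_i'S(r_i)v_i=a,\qquad v_i'S(r_i)y=0\quad\text{for }y\perp v_1,\dots,v_i. \tag{18}$$
Put $Q(r)=\sum_{i:r_i\le r}v_iv_i'$ and
$$M=\int_0^n(I-Q(r))z_{\lceil r\rceil}z_{\lceil r\rceil}'(I-Q(r))\,dr.$$
Let $y\perp v_1,\dots,v_{i-1}$. For $r<r_i$ the matrix $I-Q(r)$ fixes both $v_i$ and $y$, and for $r\ge r_i$ it annihilates $v_i$. Hence $v_i'My=v_i'S(r_i)y$. By (18) and the symmetry of $M$, it follows that $Mv_i=av_i$ for all $i$.

If $y$ is orthogonal to all the loadings, the stopping rule gives $y'My=y'S(n)y\le a\|y\|^2$. Thus $M\le aI$. Since
$$z_t-\hat x_t=\int_{t-1}^t(I-Q(r))z_t\,dr,$$
Jensen's inequality gives $\|(\mathbf Z-\hat{\mathbf X})\theta\|^2\le\theta'M\theta$ for every $\theta$. This proves the first claim.

Next we bound the number $\ell$ of loadings, which we may assume is positive. For $y\in\mathrm{span}(v_{i+1},\dots,v_\ell)$, (18) yields
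$$\|\mathbf Z(v_i+y)\|^2\ge(v_i+y)'S(r_i)(v_i+y)\ge a.$$
So each $\mathbf Zv_i$ has squared distance at least $a$ from the span of the later ones. The Gram determinant of $\mathbf Zv_1,\dots,\mathbf Zv_\ell$ is therefore at least $a^\ell$. By eigenvalue interlacing,
$$\prod_{j\le\ell}\sigma_j^2(\mathbf Z)\ge a^\ell.$$

Put $c_j=\sigma_j^2(\mathbf X)/a$ and $\Lambda=\sum_j\log(1+c_j)$. If $\|\mathbf U\|^2\le a/6$, Weyl's inequality gives $\sigma_j^2(\mathbf Z)/a\le2c_j+1/3$. Hence
$$\ell\le\sum_{j\le\ell}\log\frac{3\sigma_j^2(\mathbf Z)}a\le\sum_j\log(1+6c_j)\le6\Lambda.$$
The matrix $\hat{\mathbf X}$ has rank at most $\ell$. By the first claim,
$$1+\sigma_j^2(\hat{\mathbf X})/a\le3+2\sigma_j^2(\mathbf Z)/a\le4(1+c_j).$$
The log-determinant in question is thus at most $\ell\log4+\Lambda\le10\Lambda$. ∎

Below we use the following inequality, valid for positive semidefinite matrices by concavity:
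$$\log\det(I+M+N)\le\log\det(I+M)+\operatorname{tr}N. \tag{19}$$

**Lemma 3.** *(a) We have $D_p(\rho)\le2D(\rho)+2\omega/\rho$. Moreover, there is a $\theta$ with $\|\theta\|\le\|\beta\|$ and $E(\widetilde Y_1-\theta'x_1)^2\le\|\beta\|^2\omega$.*

*(b) If two summable, nonnegative, nonincreasing sequences $(\lambda_j)$ and $(\mu_j)$ satisfy the tail inequalities in (13), then $D(\rho)\le D_\mu(\rho)$ for all $\rho>0$.*

*Proof.* (a) The map $\mathcal A:L^2\to\mathbb R^p$ given by $(\mathcal Af)_i=\sqrt p\int_{A_i}f$ is a contraction, and $x_1=\mathcal AX_1^{(p)}$. Therefore $\Sigma\le2\mathcal A\Gamma\mathcal A^*+2N$, where $N$ is the second moment matrix of $\mathcal A(X_1^{(p)}-X_1)$. We have $\operatorname{tr}N\le\omega$, and the $j$-th eigenvalue of $\mathcal A\Gamma\mathcal A^*$ is at most $\lambda_j$. The first assertion follows from (19).

For the second, take $\theta=\mathcal A\beta$. Then $\theta'x_1=\int\beta X_1^{(p)}$, and the Cauchy–Schwarz inequality applies.

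(b) For $x>0$,
$$\sum_j\min(\lambda_j,x)=\min_{k\ge0}\Big(kx+\sum_{j>k}\lambda_j\Big)\le\sum_j\min(\mu_j,x).$$
Now use $\log(1+y/\rho)=\int_0^\infty\min(y,x)(\rho+x)^{-2}dx$. ∎

## Appendix B. Proofs of the main results

**Proof of Theorem 1.** The event $\{\|\mathbf U\|^2>n\delta\}$ has probability at most $1/n$ and is independent of the curves and responses. Since $|\widehat Y_n|\le(\sum Y_t^2)^{1/2}$, it contributes at most $2(\sigma_\varepsilon+\tau)/\sqrt n$. It remains to consider
$$\Omega=\{\sigma_L^2(\mathbf Z)\ge n\rho,\ \|\mathbf U\|^2\le n\delta\}.$$
On $\Omega$, Weyl's inequality gives
$$s:=\sigma_L(\mathbf X)\ge\tfrac12\sigma_L(\mathbf Z)\ge\tfrac12\sqrt{n\rho},\qquad\sigma_{L+1}(\mathbf Z)\le\|\mathbf U\|<\sigma_L(\mathbf Z).$$
Thus $P$ is uniquely defined there, and
$$\|(I-P)\mathbf Z\|\le\|\mathbf U\|,\qquad\|(I-P)\mathbf X\|\le2\|\mathbf U\|,\qquad\|\mathbf U\|^2/s\le2\delta\sqrt{n/\rho}. \tag{20}$$

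We may assume that $B$ has rank $L$, since otherwise $\Omega$ is empty. Put $\theta=\sqrt pB(B'B)^{-1}b$, so that $\widetilde Y=\mathbf X\theta$ and $\|\theta\|=\kappa$. Let $\Pi$ project onto the column space of $\mathbf X$, and write
$$e^\parallel=\Pi e_n,\qquad e^\perp=e_n-e^\parallel,\qquad g=\|e^\parallel\|^2.$$

*Step 1: the leverage of the last curve.* Let $h_t$ be as in Lemma 1, with $\phi_t=x_t$ and $a=n\rho$. Deleting the first $n-t$ observations can only increase $h_n$, and the result has the law of $h_t$. Hence $Eh_n\le Eh_t$ for all $t\le n$. By Lemma 1(a) and (16), $Eh_n\le D_p(\rho)/n$.

On $\Omega$ we have $g=x_n'(\mathbf X'\mathbf X)^+x_n\le(1+n\rho/s^2)h_n\le5h_n$. Therefore
$$E[g1_\Omega]\le5d/n. \tag{21}$$
If $\Omega$ is intersected with $\{F'F\ge nI/2\}$, then $g=f_n'(F'F)^{-1}f_n\le2\|f_n\|^2/n$, and (21) holds with $d=L$. The rest of the proof applies to either event.

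*Step 2: rotation of the noise.* Condition on the curves, and suppose that $\mathbf X$ has rank $L$. Independently of $\mathbf U$, draw $O$ uniformly from the orthogonal $n\times n$ matrices which fix the column space of $\mathbf X$ pointwise.

The matrix $O\mathbf U$ has the law of $\mathbf U$. Substituting it for $\mathbf U$ turns $\mathbf Z$ into $O\mathbf Z$, leaves $\Omega$ unchanged and turns $P$ into $OPO'$. Moreover, $O'\widetilde Y=\widetilde Y$, and the second moment matrix of $O'e^\perp$ is
$$\|e^\perp\|^2(I-\Pi)/(n-L)\le2I/n.$$
Averaging over $O$ gives
$$E[\|Pe^\perp\|^21_\Omega]\le\frac{2L}n,\qquad E[\langle e^\perp,(I-P)\widetilde Y\rangle^21_\Omega]\le\frac2nE[\|(I-P)\widetilde Y\|^21_\Omega]. \tag{22}$$

Since $P_{nn}=\|Pe_n\|^2\le2g+2\|Pe^\perp\|^2$, we get $E[P_{nn}1_\Omega]\le14d/n$. Also $\sum_tP_{nt}^2=P_{nn}\le1$, and the errors $\varepsilon_t$ are independent of $P$ and $\Omega$. By Cauchy–Schwarz, the first two terms of (14) contribute at most $(\sigma_\varepsilon+\tau)\sqrt{14d/n}$.

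*Step 3: the last term of (14).* On $\Omega$, write $e^\parallel=\mathbf Xc$ with $\|c\|\le\sqrt g/s$. By (20),
$$|\langle e^\parallel,(I-P)\widetilde Y\rangle|\le\|(I-P)\mathbf X\|^2\|c\|\kappa\le8\kappa\delta\sqrt{ng/\rho}.$$
By (21), this contributes at most $C\kappa\delta\sqrt{d/\rho}$.

On $\Omega$ the vector $\theta$ lies in the row space of $\mathbf X$. Hence $\theta=(\mathbf Z-\mathbf U)'y$ for some $y$ with $\|y\|\le\kappa/s$. Since $\|(I-P)\mathbf Z\mathbf Z'\|=\sigma_{L+1}^2(\mathbf Z)$, we obtain $\|(I-P)\mathbf Z\theta\|\le2\kappa\|\mathbf U\|^2/s$. Consequently,
$$\|(I-P)\widetilde Y\|\le\|\mathbf U\theta\|+4\kappa\delta\sqrt{n/\rho}.$$
Finally, $E\|\mathbf U\theta\|^2\le nC_U\kappa^2/p$. By (22), the component $e^\perp$ contributes at most $\sqrt2\,\kappa(\sqrt{C_U/p}+4\delta/\sqrt\rho)$. Adding the contributions proves the theorem. ∎

**Proof of Corollary 2.** We have $\hat\gamma_L/p\le\|\mathbf Z\|_F^2/n=O_P(1)$ and $\lambda_L=O(1)$. So $R_T\to0$ in probability forces $\delta\to0$ and $L/(\lambda_L\sqrt T)\to0$. Hence $L\le n/2$ eventually, and $\Pr(F'F\ge nI/2)\to1$ by (10).

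Take $\rho=L\delta^{1/8}$. Then $\rho\ge4\delta$ eventually, and $(p\rho/\hat\gamma_L)^4\le CR_T$. It follows that $\Pr(\Omega)\to1$, and in particular $B$ eventually has rank $L$.

Let $\lambda_*$ be the $L$-th eigenvalue of $\Sigma=BB'/p$, with unit eigenvector $v$. Then $\kappa^2\le\tau^2/\lambda_*$. On $\Omega$,
$$\hat\gamma_L/p\le4s^2/n\le4\|\mathbf Xv\|^2/n=O_P(\lambda_*).$$
This proves $\kappa^2\hat\gamma_L/p=O_P(1)$. It also gives $\kappa^2=O(1/\rho)=O(\delta^{-1/8})$.

Now apply Theorem 1 with $d=L$. Its last term is $\kappa\delta^{15/16}$. This is $O(\kappa/\sqrt p)$ if $p\le n$, and it is $O(\delta^{7/8})=O(n^{-1/2})$ otherwise. ∎

**Proof of Theorem 3.** Apply Lemma 1 with $\phi_t=\hat x_t$, $y_t=Y_t$ and $a=n\rho\ge6n\delta$. On $\{\|\mathbf U\|^2\le n\delta\}$ use Lemma 1(a) and Lemma 2. On the complement use $\sum h_t\le n$. With (16), this gives
$$H:=\sum Eh_t\le10D_p(\rho)+1. \tag{23}$$
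Next,
$$\widetilde Y_t-\theta'\hat x_t=(\widetilde Y_t-\theta'x_t)-\theta'u_t+\theta'(z_t-\hat x_t).$$
The expected sums of squares of the last two terms are at most $n\delta\|\theta\|^2$ and $a\|\theta\|^2$, by Assumption 2 and Lemma 2. Lemma 1(c) therefore yields
$$\sum E\Delta_t^2\le3nE(\widetilde Y_1-\theta'x_1)^2+5a\|\theta\|^2+\sigma_\varepsilon^2H. \tag{24}$$
Since $\hat y_t-\widetilde Y_t=\Delta_t-h_t\widetilde Y_t$ and $h_t^2\le h_t$, Cauchy–Schwarz gives
$$\frac1n\sum E|\hat y_t-\widetilde Y_t|\le\Big(\frac1n\sum E\Delta_t^2\Big)^{1/2}+\tau\sqrt{H/n}.$$
The theorem follows from (15), (23) and (24). ∎

**Proof of Theorem 4.** Constants $C$ depend only on $K$. Let $\Xi$ be the expression in braces in (11). By (15), it suffices to show that $n^{-1}\sum E|y_t^*-\widetilde Y_t|\le C\sqrt\Xi$.

We have $Ew_t^{-2}\le1+K$. Lemma 1(b), applied in Step 4 of the algorithm, and Cauchy–Schwarz give $n^{-1}\sum E|y_t^*|\le C$. This settles the case $6\Xi>1$.

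Otherwise, let $k$ be the smallest index with $a_k\ge6n\Xi$. It exists because $a_J\ge n$. Since $n\Xi\ge\log n$, we have $k\ge2$ and $a_k\le12n\Xi$.

*Step 1: the forecasts with $j\ge k$.* For these indices, $a_j/n\ge\max(\rho,6\delta)$ and $D_p(a_j/n)\le n\Xi$. Hence, for threshold $a_j$, the right sides of (23) and (24) are at most $Ca_j$. With $\Delta_t$ and $h_t$ referring to this threshold, the inequality $w_t|\theta'z_t|\le K$ gives
$$w_t|\hat y_t^{(j)}-\widetilde Y_t|\le|\Delta_t|+|\widetilde Y_t-\theta'z_t|+Kh_t.$$
Also $\sum E(\widetilde Y_t-\theta'z_t)^2\le2n\Xi+2K^2n\delta$. Therefore
$$\sum_tE\big[w_t^2(\hat y_t^{(j)}-\widetilde Y_t)^2\big]\le Ca_j,\qquad j\ge k. \tag{25}$$

*Step 2: the cost of combining them.* Let $\Phi$ be the $n\times J$ matrix with rows $(\phi_t^*)'$. Write $\Phi=\Phi_0+\Phi_1$, where
$$(\Phi_1)_{tj}=1\{j\ge k\}\,w_t(\hat y_t^{(j)}-\widetilde Y_t)/\sqrt{a_j}.$$
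By (25), $E\|\Phi_1\|_F^2\le CJ$. The columns of $\Phi_0$ with $j\ge k$ are all multiples of $(w_t\widetilde Y_t)_t$, so $\Phi_0$ has rank at most $k$. Lemma 1(b) and $\sum_ja_j^{-1}\le1$ give $E\|\Phi_0\|_F^2\le Cn$.

Let $h_t^*$ and $\Delta_t^*$ be the quantities of Lemma 1 in Step 4 of the algorithm. We use $\Phi'\Phi\le2\Phi_0'\Phi_0+2\Phi_1'\Phi_1$ together with Lemma 1(a), (19) and Jensen's inequality. This gives
$$H^*:=\sum Eh_t^*\le k\log(1+Cn)+CJ\le Ck\log n\le Ca_k.$$
Apply Lemma 1(c) with $\sqrt{a_k}$ times the $k$-th unit vector as comparison vector. By (25), $\sum E(\Delta_t^*)^2\le Ca_k$. Since $y_t^*-\widetilde Y_t=\Delta_t^*/w_t-h_t^*\widetilde Y_t$,
$$\frac1n\sum E|y_t^*-\widetilde Y_t|\le\Big(\frac{1+K}n\sum E(\Delta_t^*)^2\Big)^{1/2}+\tau\sqrt{\frac{H^*}n}\le C\sqrt\Xi.$$
This proves (11).

For (12), take $\theta$ from Lemma 3(a) and $\rho=\rho_T+\omega+1/n$. The same lemma gives $D_p(\rho)\le2T\rho_T+2$. ∎

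**Proof of Theorem 5.** Write $\rho=\rho_T(\mu)$. Since $\sum\mu_j=1$,
$$\log(1+1/\rho)\le D_\mu(\rho)=T\rho\le1/\rho.$$
Thus $\rho\le T^{-1/2}<\log2$ and $T\rho\ge\log(1+\sqrt T)$.

In the class $\mathcal P(\mu,\bar\omega)$ we may take $K=5$ and $\delta=5(1/n+1/p)$. Lemma 3(b) gives $\rho_T\le\rho$, and we have just seen that $(\log n)/n\le C\rho$. The upper bound now follows from (12).

For the lower bound we use the following fact: a normal variable with variance $v$ differs from any given number by at least $\sqrt v/2$ with probability at least $0.617$. We distinguish three cases, according to which term of $\eta^2$ is largest. That term is at least $\eta^2/3$.

*Case 1: $1/p$ is largest.* Let the $X_t$ be iid constant curves with standard normal values, and let $\beta=1$. Given the data, $\widetilde Y_n$ is normal with variance $1/(p+1)\ge\eta^2/6$. This suffices, since $2\sqrt6<5$.

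*Case 2: $\bar\omega$ is largest.* Let $\beta$ be a continuous function of norm one which vanishes on the grid. Put $X_t=\sqrt{\bar\omega}\,\xi_t\beta$, with $\xi_t$ iid standard normal. Then (13) holds, and $\widetilde Y_n\sim N(0,\bar\omega)$ is independent of the data.

*Case 3: $\rho$ is largest.* We first regroup the small eigenvalues. Let
$$k=\#\{j:\mu_j\ge\rho\},\qquad k'=\Big\lfloor\rho^{-1}\sum_{j>k}\mu_j\Big\rfloor,\qquad d=k+k'.$$
Put $\bar\mu_j=\mu_j$ for $j\le k$, $\bar\mu_j=\rho$ for $k<j\le d$, and $\bar\mu_j=0$ for $j>d$. Since $k'\rho\le\sum_{j>k}\mu_j$ and $\mu_j<\rho$ for $j>k$, every tail sum of $\bar\mu$ is at most the corresponding tail sum of $\mu$. Also $1\le d\le1/\rho\le p$.

For $j\le d$ put $\zeta_j=\log(1+\bar\mu_j/\rho)\ge\log2$. Lemma 3(b) gives
$$d\log2\le\sum_{j\le d}\zeta_j\le T\rho. \tag{26}$$
In the other direction,
$$T\rho\le\sum_{j\le k}\zeta_j+k'+1\le\frac2{\log2}\sum_{j\le d}\zeta_j\le3\sum_{j\le d}\zeta_j.$$
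Let $N_j=\lfloor\zeta_j/\rho\rfloor$ and $N=\sum_{j\le d}N_j$. Since $\zeta_j/\rho\ge1$, we have $N_j\ge\zeta_j/(2\rho)$. Hence $T/6\le N\le T$.

Now form a cycle of $4T$ curves. Label its first $N$ positions by the pairs $(j,i)$, with $1\le j\le d$ and $1\le i\le N_j$, in lexicographic order. At position $(j,i)$ place the curve $\alpha_i\chi_j$, where
$$\chi_j=\sqrt p\,1_{A_j},\qquad\alpha_i^2=q\rho(1+\rho)^{i-1},\qquad q=4T\rho.$$
The other positions carry the zero curve. Let $(X_t)$ run through this cycle from a uniformly distributed starting position, with each curve multiplied by an independent random sign.

This sequence is centred and strictly stationary, and $\omega=0$. Its covariance operator is diagonal in the orthonormal system $(\chi_j)$, with entries
$$\frac1{4T}\sum_{i\le N_j}\alpha_i^2=\rho\big((1+\rho)^{N_j}-1\big)\le\rho(e^{\zeta_j}-1)=\bar\mu_j.$$
So the conditions on the curves in (13) hold.

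Independently of everything else, draw $\beta=\sum_{j\le d}\beta_j\chi_j$ with $\beta_j$ iid $N(0,1/q)$. By (26) and Markov's inequality,
$$\Pr(\|\beta\|>1)\le d/q\le1/(4\log2)<0.361.$$

Reveal the starting position and all signs to the predictor. With probability $N/(4T)\ge1/24$, independently of $\beta$, time $n$ falls on a labelled position $(j,i)$. The labelled positions of the preceding cycle then lie more than $T$ steps in the past. Hence the observed responses which involve $\beta_j$ are exactly those at $(j,1),\dots,(j,i-1)$. The posterior law of $\beta_j$ is therefore normal with precision
$$q+\sum_{l<i}\alpha_l^2=q(1+\rho)^{i-1}.$$
It follows that $\widetilde Y_n=\pm\alpha_i\beta_j$ is conditionally normal with variance exactly $\rho$. Thus
$$\Pr\big(|\check Y_n-\widetilde Y_n|\ge\sqrt\rho/2,\ \|\beta\|\le1\big)\ge\frac{0.617-0.361}{24}>\frac1{100}.$$
So for some fixed $\beta$ with $\|\beta\|\le1$, the error is at least $\sqrt\rho/2\ge\eta/5$ with probability at least $1/100$. ∎
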